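# Bounds on the Equivalence Exponent of Real Phaseless Compressed Sensing above Half Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** You, Huang and Wang showed that, in real phaseless compressed sensing, $\ell_p$-minimization finds sparsest solutions once $p$ is below a data-dependent threshold, and they asked for a better threshold. We study the largest threshold that a real $m\times n$ matrix with nonzero minors can have for all $s$-sparse signals at once, where $n/2\le s<n$. Put $r=n-s$ and $d=m-2s$. For $0\le d\le (r-4)/2$, we prove that this threshold is at most $C(d+1)/\ln\binom ns$, and we construct matrices attaining the bound within a factor $\exp(C\min\{r,\sqrt{\ln(n/r)}\})$. This determines the order when $r$ or $n/r$ is bounded. For $m=2s$ and fixed $r\ge4$ the order is $1/\ln n$, whereas a Gaussian matrix fails with probability at least $1/2-o(1)$ when $p\sqrt n\to\infty$. We also give a $4\times5$ counterexample to the explicit threshold formula of You, Huang and Wang.

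**Key words:** Phase retrieval, phaseless compressed sensing, $\ell_p$-minimization, equivalence exponent.

## 1 Introduction

In compressed sensing, the number $\|x\|_0$ of nonzero entries is often replaced by $\|x\|_p^p=\sum_j|x_j|^p$ with $0<p<1$. Under linear constraints, this relaxation is exact for all sufficiently small $p$ [6, 7]. The number of measurements it needs to recover all $s$-sparse vectors is of order $s+ps\ln(n/s)$, by the results of Chartrand and Staneva [3] and of Foucart, Pajor, Rauhut and Ullrich [5].

In real Phaseless Compressed Sensing (PCS), the signs of the measurements are lost, and the two problems become

$$(P_0)\quad\min\|x\|_0\ \ \text{s.t.}\ |\Phi x|=b,\qquad\qquad (P_p)\quad\min\|x\|_p^p\ \ \text{s.t.}\ |\Phi x|=b,$$

with $\Phi\in\mathbb R^{m\times n}$. For $s<n$, problem $(P_0)$ needs $m\ge2s$ to recover all $s$-sparse signals, and $2s$ generic rows suffice [1, 11]. Sufficient sampling rates, up to constant factors, are known for $p=1$ [10] and, in the complex case, for $p<1$ [12]. You, Huang and Wang [13] showed that each instance has a threshold $p^*$ below which all solutions of $(P_p)$ solve $(P_0)$. They proposed a formula for $p^*$ and raised the problem of improving it.

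We ask *how large the threshold can be when the lost signs are the only obstacle*. We therefore leave the setting $m\ll n$ of [13] and take $s\ge n/2$. Then $m\ge n$, and a generic $\Phi$ is injective. The linear lower bounds give no information here, and sampling rates with unspecified constants cannot distinguish $2s$ rows from $2n$.

Let $P(m,n,s)$ be the best threshold, valid for all $s$-sparse signals, among matrices with nonzero minors. Write $r=n-s$ and $d=m-2s$. For $s\ge n/2$ and $0\le d\le(r-4)/2$, we prove

$$e^{-C\min\{r,\sqrt{\ln(n/r)}\}}\ \frac{d+1}{\ln\binom ns}\ \le\ P(m,n,s)\ \le\ C\,\frac{d+1}{\ln\binom ns}.\tag{1.1}$$

We know of no earlier bound that decides even whether $P(2s,s+4,s)$ tends to zero. By (1.1) it does, at the rate $1/\ln s$.

The main work is the construction. A competing solution has at least $d+1$ more nonzero entries than the signal. However, the two vectors may share almost $n$ nonzero coordinates, and each can favour the competitor by an amount of order $p$. We arrange that nearly all these contributions cancel in pairs, for every sign pattern.

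The reduction to pairs of kernels is that of Wang and Xu [11]. The idea of making ambiguous signals have equal norms comes from norm retrieval [2]. The probabilistic estimates use the standard combination of nets and small-ball bounds [9].

Section 2 collects definitions and elementary facts. Section 3 develops the three ingredients of the construction. Section 4 proves (1.1). Section 5 treats Gaussian matrices and refutes the formula of [13]. Section 6 states what remains open.

*Notation.* We write $[n]=\{1,\dots,n\}$, and $\Phi_S$ consists of the rows indexed by $S$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and $\|A\|_{2\to1}=\max_{\|\xi\|=1}\|A\xi\|_1$. For $a\le n$, the space $\mathbb R^a$ is the span of the first $a$ coordinate vectors. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Preliminaries

Until Section 5 we assume $n/2\le s<n$ and $2s\le m<n+s$, and we put

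$$r=n-s,\qquad d=m-2s<r,\qquad D=2n-m=2r-d,\qquad N=10n/r\ge20 .$$

**Definition 2.1.** The matrix $\Phi$ is *exact at $p$* if, for every $x$ with $\|x\|_0\le s$, the solutions of $(P_p)$ with $b=|\Phi x|$ are precisely $\pm x$. It is in *general position* if all its square submatrices are nonsingular. We let $P(m,n,s)$ be the supremum of those $q\in[0,1]$ for which some $m\times n$ matrix in general position is exact at every $p\in(0,q)$.

A *kernel pair* of $\Phi$ is a pair $(\ker\Phi_S,\ker\Phi_{S^c})$ in which both spaces are nonzero. If any $n$ rows are independent, the two dimensions add up to $D$, and the kernel pairs vary continuously with $\Phi$.

**Lemma 2.1** (cf. [11]). *The matrix $\Phi$ is exact at $p$ if and only if*

$$\|v+h\|_p^p>\|v-h\|_p^p$$

*for every kernel pair $(V,H)$ and all nonzero $v\in V$, $h\in H$ such that $v-h$ has at least $r$ zero entries.*

**Proof.** Write $x=v-h$ and $y=v+h$. Then $(\Phi y)_i^2-(\Phi x)_i^2=4(\Phi v)_i(\Phi h)_i$. Moreover, $y\ne\pm x$ if and only if $v,h\neq0$. $\square$

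**Lemma 2.2.** *Let $F_0\subset\dots\subset F_n=\mathbb R^n$ with $\dim F_a=a$, and let $M\ge1$. There are $M$ linear forms, depending on $\eta>0$, such that the common kernel of any $l\le n$ of them has dimension $n-l$ and tends to $F_{n-l}$ as $\eta\to0$.*

**Proof.** Identify $\mathbb R^n$ with the polynomials of degree less than $n$, so that $F_{n-l}$ consists of the multiples of $z^l$. Take the evaluations at $\eta,2\eta,\dots,M\eta$. The common kernel of the evaluations at $t_1,\dots,t_l$ has the basis $z^i\prod_j(z-t_j)$, $0\le i<n-l$. This tends to a basis of $F_{n-l}$. $\square$

We also use two standard facts.

**Proposition 2.1** ([4, 9]).

1. *Let $0<\rho\le1$. Every subset of the unit ball of $\mathbb R^q$ contains a $\rho$-net of size at most $(3/\rho)^q$. The unit sphere contains one of size at most $2q(3/\rho)^{q-1}$.*
2. *A standard Gaussian matrix $G$ with at most $n$ rows and columns satisfies $\|G\|\le10\sqrt n$, and hence $\|G\|_{2\to1}\le rN$, except with probability at most $e^{-32n}$.*

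## 3 Kernel Pairs with Cancellation

Our matrix will be a small perturbation of $\Psi A^{-1}$. The factor $\Psi$ keeps the number of essentially different kernel pairs small. The factor $A$ produces the cancellation, and it has a small Gaussian part that prevents too many entries from being tiny.

### 3.1 Control of Small Entries

Fix $\tau>0$. For a list $z$ with ordered moduli $|z|_{(1)}\le|z|_{(2)}\le\cdots$, put

$$\mathcal L_q(z)=\sum_{i\ge q}\ln_+\frac{\tau}{|z|_{(i)}},\qquad \ln_+=\max\{\ln,0\}.$$

This is the least value of $\sum\ln_+(\tau/|z_j|)$ after deleting at most $q-1$ entries. It is continuous as a function with values in $[0,\infty]$.

**Lemma 3.1.** *Let $A=B+\delta G$ have at most $n$ rows, where $B$ is fixed, $G$ is standard Gaussian, $0<\delta\le1$ and $\tau\le\delta/N$. Let $V\perp H$ with $H\ne0$ and $q=\dim V+\dim H\le2r$. Put $E=C_1r\ln(1/\tau)$, for a suitable absolute constant $C_1$. With probability at least $1-\tau^r$, either $\|A\|_{2\to1}>rN^2$ or both of the following hold.*

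*(a) We have $\mathcal L_{\dim H}(A\zeta)\le E$ for all unit vectors $\zeta\in H$.*

*(b) Let $\xi\in V$ and $\zeta\in H$ with $\|\xi\|\ge\|\zeta\|=1$, and put $x=A(\xi-\zeta)$, $y=A(\xi+\zeta)$. If $J=\{j:\min(|x_j|,|y_j|)\le\tau\}$ has more than $\dim V$ elements, then the concatenated list satisfies $\mathcal L_q(x,y)\le E$.*

**Proof.** For $\varepsilon\in\{\tau,\tau/2,\tau/4,\dots\}$ define

$$\chi_\varepsilon(t)=\frac{4\tau/\varepsilon}{(1+|t|/\varepsilon)^2}+\frac{4}{(1+|t|/\tau)^2}\sqrt{\frac{3\tau}{\varepsilon+|t|}} .$$

Then $\int\chi_\varepsilon\le30\tau$, and $\ln\chi_\varepsilon$ is $(3/\varepsilon)$-Lipschitz. Also $\chi_\varepsilon(t)\ge\tau/\varepsilon$ for $|t|\le\varepsilon$, and $\chi_\varepsilon(t)\ge\sqrt{\tau/|t|}$ for $\varepsilon/2\le|t|\le\tau$. We claim that, for $M\ge1$ and any $k\ge1$,

$$\prod_{|z_j|\le\tau}\chi_\varepsilon(z_j)\le M(\tau/\varepsilon)^{k-1/2}\ \text{ for all }\varepsilon\quad\Longrightarrow\quad\mathcal L_k(z)\le\ln(2M^2).\tag{3.1}$$

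If $|z|_{(k)}>\tau$, there is nothing to prove. If $|z|_{(k)}=0$, the product is at least $(\tau/\varepsilon)^k$, so the hypothesis fails for small $\varepsilon$. Otherwise choose $\varepsilon$ with $\varepsilon/2<|z|_{(k)}\le\varepsilon$. The product is then at least $2^{-1/2}(\tau/\varepsilon)^{k-1/2}e^{\mathcal L_k(z)/2}$, which proves (3.1).

To prove (b), fix $\varepsilon$ and $R\in\{1,2,4,\dots\}$. On the set where $R\le\|\xi\|\le2R$ and $\|\zeta\|=1$, consider

$$W=\prod_j\Big(1+R\big[\chi_\varepsilon(x_j)+\chi_\varepsilon(y_j)+\chi_\varepsilon(x_j)\chi_\varepsilon(y_j)\big]\Big).$$

Since $\xi\perp\zeta$, the Gaussian variables $(A\xi)_j$ and $(A\zeta)_j$ are independent. Hence $x_j$ and $y_j$ have densities at most $1/(\delta R)$ and joint density at most $1/(\delta^2R)$. Different rows are independent, so

$$\mathbb EW\le(1+C/N)^n\le e^{Cr}.$$

By Proposition 2.1, this set has a net, of mesh $\varepsilon/N^2$ in each of $\xi$ and $\zeta$, with at most $\tau^{-Cr}R^{\dim V}(\tau/\varepsilon)^{q-1}$ points. By Markov's inequality, after enlarging $C$,

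$$W\le\tau^{-Cr}R^{\dim V+1}(\tau/\varepsilon)^{q-1/2}\tag{3.2}$$

holds on the net except with probability at most $\tau^{2r}R^{-1}(\varepsilon/\tau)^{1/2}$. Summed over $R$ and $\varepsilon$, these probabilities total at most $7\tau^{2r}$.

If $\|A\|_{2\to1}\le rN^2$, passing to a net point changes $\ln W$ by at most $12r$. So (3.2) holds on the whole set, with a larger $C$. Finally, $W$ is at least $R^{|J|}$ times the product in (3.1) for $z=(x,y)$. Since $|J|\ge\dim V+1$, (b) follows.

For (a), use $W=\prod_j(1+\chi_\varepsilon((A\zeta)_j))$ on the unit sphere of $H$. The same steps give $W\le\tau^{-Cr}(\tau/\varepsilon)^{\dim H-1/2}$, and (3.1) applies. The total exceptional probability is at most $14\tau^{2r}\le\tau^r$. $\square$

**Corollary 3.1.** *Suppose that $A$ satisfies (a) and (b) for both $(V,H)$ and $(H,V)$. Then, for all $A'$ in a neighbourhood of $A$ and all $\xi\in V$, $\zeta\in H$ with $\|\xi\|\ge\|\zeta\|=1$,*

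$$\mathcal L_q\big(A'(\xi-\zeta),A'(\xi+\zeta)\big)\le E+1 .$$

**Proof.** By compactness, (a) holds with $E+1$ for $A'$ near $A$. Define $x,y,J$ using $A'$.

Suppose first that $|J|\le\dim V$. For each $j\in J$, delete the smaller of $|x_j|$ and $|y_j|$. The larger is at least $|(A'\zeta)_j|$. Deleting at most $\dim H-1$ further entries gives $\mathcal L_q(x,y)\le\mathcal L_{\dim H}(A'\zeta)\le E+1$.

If the corollary were false, there would therefore be counterexamples $(A_i,\xi_i,\zeta_i)$ with $A_i\to A$ and with a common set $J$ of size greater than $\dim V$. By (a), a nonzero $\xi\in V$ has an image $A\xi$ with fewer than $\dim V$ zeros. Hence $A_J$ is injective on $V$. Since $|(A_i\xi_i)_j|\le|(A_i\zeta_i)_j|+\tau$ on $J$, the $\xi_i$ are bounded. A limit point contradicts (b). $\square$

### 3.2 A Short List of Kernel Pairs

Consider finite families $\mathcal P$ of pairs $(V,H)$ of nonzero orthogonal subspaces of $\mathbb R^n$ with $\dim V+\dim H=D$, closed under exchanging $V$ and $H$. We call $\mathcal P$ *admissible* if there are $m\times n$ matrices $\Psi$, with any $n$ rows independent, all of whose kernel pairs are as close as we please to members of $\mathcal P$.

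**Remark 3.1.** Let $\Psi$ have orthonormal columns and any $n$ rows independent. Its kernel pairs are orthogonal, because $\langle\xi,\zeta\rangle=\langle\Psi\xi,\Psi\zeta\rangle=0$. They form an admissible family with at most $4^n$ members.

When $r$ is small we need a much shorter list.

**Lemma 3.2.** *Let $6r\le K\le n/2$ be an integer, and put $\tau_0=N^{-1}4^{-K/r}$ and $\alpha=\tau_0^{C_1+4}$. There is an admissible family $\mathcal P$ with at most $4^K$ members such that, for all $(V,H)\in\mathcal P$ and all unit vectors $\xi\in V$, $\zeta\in H$:*

1. *$\xi_i\zeta_i=0$ for every $i\in[K]$;*
2. *$\sqrt K\max(|\xi_i|,|\zeta_i|)\ge\alpha$ for all but at most $6r$ indices $i\in[K]$.*

**Proof.** For $a\le K$, let $F_a\subset\mathbb R^K$ be spanned by the first $a$ columns of a $K\times K$ Gaussian matrix. For $a>K$, let $F_a=\mathbb R^a$. For $I\subset[K]$ put

$$V(I,a)=\{\xi\in F_a:\xi_I=0\}.$$

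Almost surely every map $\xi\mapsto\xi_I$ has full rank on every $F_a$. Let $\mathcal P$ consist of the pairs

$$\big(V(I,a),\ V([K]\setminus I,\,K+D-a)\big),\qquad 0<a<K+D,$$

in which both spaces are nonzero. There are at most $2K2^K\le4^K$ of them, their dimensions add up to $D$, and assertion 1 holds. Since $D\le K$, one space of each pair lies in $\mathbb R^K$. So the pair is orthogonal.

Let $\Psi$ consist of the $K$ forms $\xi\mapsto\xi_i$ and of $m-K$ forms from Lemma 2.2. Consider a set of rows comprising $I\subset[K]$ and $l\le n$ forms of the second kind. For small $\eta$ it has full rank, and its kernel tends to $V(I,n-l)$. The complementary set contains $m-K-l$ forms of the second kind, and $(n-l)+(n-m+K+l)=K+D$. Hence $\mathcal P$ is admissible.

For assertion 2, let $V(I,a)$ occur in $\mathcal P$, with dimension $q<2r$. It suffices to show that each of its unit vectors has $\sqrt K|\xi_i|<\alpha$ for at most $3r$ indices in $[K]\setminus I$. If $a>K$, then $K-|I|<q$, and this is automatic.

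If $a\le K$, the law of $V(I,a)$ is invariant under orthogonal maps of the coordinates in $[K]\setminus I$. It is therefore distributed as the range of a $(K-|I|)\times q$ Gaussian matrix $\Gamma$. Apply Lemma 3.1(a) with $B=0$, $\delta=1$ and $\tau=\tau_0$. Except with probability at most $\tau_0^r+e^{-32n}$, we have $\|\Gamma\|\le10\sqrt n$, and for every unit vector $\omega$ at most $q-1+r$ entries of $\Gamma\omega$ have modulus below $\tau_0^{C_1+1}$.

Since $\sqrt K/(10\sqrt n)\ge1/N\ge\tau_0$, this gives the required bound for $\xi=\Gamma\omega/\|\Gamma\omega\|$. As $4^K(\tau_0^r+e^{-32n})<1$, some realization works for all the spaces. $\square$

### 3.3 Pairing of Coordinates

Given $v,h\in\mathbb R^n$, call two distinct indices $j,j'$ *$\kappa$-matched* if $v_jh_j\ne0$, $\big|\ln|v_j/h_j|\big|\ge\sqrt\kappa$, and $(v_{j'}/v_j,\,h_{j'}/h_j)$ is within $\kappa$ of $(1,-1)$ or $(-1,1)$ in the maximum norm. Put

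$$\varphi(t)=\max(|t|,\tau)^p,\qquad\Delta_j=\varphi(v_j+h_j)-\varphi(v_j-h_j).$$

**Lemma 3.3.** *Let $\kappa\le10^{-4}$, $\tau\le1$ and $0<p\le1/2$. If $j,j'$ are $\kappa$-matched, then*

$$|\Delta_j+\Delta_{j'}|\le Cp\,\kappa^{1/8}(1+|h_j|).$$

**Proof.** Suppose that $|v_j|>\kappa^{-1/4}(1+|h_j|)$. Then all four arguments of $\varphi$ have modulus at least $\kappa^{-1/4}/2$. Since $\varphi'(t)\le pt^{-1/2}$ for $t>1$, both $|\Delta_j|$ and $|\Delta_{j'}|$ are at most $Cp\kappa^{1/8}|h_j|$.

In the other case, use $|v_j\pm h_j|\ge\frac12\sqrt\kappa\max(|v_j|,|h_j|)$. It shows that $|v_{j'}\pm h_{j'}|/|v_j\mp h_j|$ is within $4\sqrt\kappa$ of $1$. Therefore

$$|\Delta_j+\Delta_{j'}|\le Cp\sqrt\kappa\,(1+|v_j|+|h_j|)\le Cp\kappa^{1/4}(1+|h_j|).\qquad\square$$

**Lemma 3.4.** *Let the integers $K\ge6r$ and $1\le L\le K$ satisfy*

$$2^LK\le n,\qquad\binom{6r}{L}\le N^{-3}\binom KL .\tag{3.3}$$

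*Take $\mathcal P$ and $\alpha$ from Lemma 3.2. There is an $n\times n$ matrix $B$ with $\|B\|_{2\to1}\le rN^2/2$ and the following property. Suppose that $\|A'-B\|_{2\to1}\le\alpha^{20}rN^2$, that $(V,H)\in\mathcal P$, and that $\xi\in V$, $\zeta\in H$ satisfy $\|\xi\|\ge\|\zeta\|=1$. Then all but at most*

$$\beta=C\,2^Lr\,\frac{\ln(1/\alpha)}{\ln N}$$

*indices can be partitioned into $\alpha^6$-matched pairs for $(A'\xi,A'\zeta)$.*

**Proof.** Note that $\alpha\le N^{-4}$ and $2^L\le N$.

*Step 1: the random matrix.* Form $\lfloor n/2^L\rfloor$ blocks of $2^L$ rows, and set the remaining rows equal to zero. For each block choose, all independently,

- a uniformly random $L$-element set $T\subset[K]$;
- numbers $\gamma_i$, $i\in T$, uniform on $[-1,1]$;
- a standard Gaussian vector $f\in\mathbb R^n$.

Index the rows of the block by $\sigma\in\{\pm1\}^T$, and put

$$(B\xi)_\sigma=o_\sigma(\xi)+\alpha^{10}\langle f,\xi\rangle,\qquad o_\sigma(\xi)=\sqrt K\sum_{i\in T}\sigma_i\gamma_i\xi_i .$$

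Let $\nu_i$ count the blocks with $i\in T$. It is binomial with mean at most $nL/(2^LK)$. The terms $o_\sigma$ contribute at most $2^L\sqrt K\|\nu\|$ to $\|B\|_{2\to1}$, and this has expectation at most $nL+2^LK$. The Gaussian terms contribute at most $2n\alpha^{10}2^L\le n$ in expectation. Hence $\mathbb E\|B\|_{2\to1}\le n(L+2)\le rN^2/10$, and the norm bound holds with probability at least $4/5$.

*Step 2: one block.* Fix unit vectors $\xi\in V$, $\zeta\in H$ and a number $u\ge0$. Put $v=B\xi$ and $h=B\zeta$. Call a block *regular* if:

- (R1) $\alpha^{11}\le|v_\sigma|,|h_\sigma|\le\alpha^{-1}$ for all $\sigma$;
- (R2) $\big|\ln|v_\sigma/h_\sigma|+u\big|\ge2\alpha^3$ for all $\sigma$;
- (R3) the block splits into pairs $\sigma,\sigma'$ with $(v_{\sigma'}/v_\sigma,h_{\sigma'}/h_\sigma)$ within $4\alpha^7$ of $\pm(1,-1)$.

We show that a block is irregular with probability at most $N^{-2}$.

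The second moments of $v_\sigma$ and $h_\sigma$ are at most $L+1\le N$. So the upper bounds in (R1) fail with probability at most $2N^2\alpha^2$. Because of the Gaussian term, the lower bounds fail with probability at most $2N\alpha$. Also, $|\langle f,\xi\rangle|$ and $|\langle f,\zeta\rangle|$ are at most $\alpha^{-1}$, except with probability at most $2\alpha^2$.

By (3.3) and Lemma 3.2, except with probability at most $N^{-3}$, the set $T$ contains an index $i$ with $\sqrt K\max(|\xi_i|,|\zeta_i|)\ge\alpha$. Suppose that $\sqrt K|\xi_i|\ge\alpha$; the other case is symmetric. Then $\zeta_i=0$. Conditionally on everything but $\gamma_i$, the number $h_\sigma$ is fixed, while $o_\sigma(\xi)$ and $v_\sigma$ have densities at most $1/(2\alpha)$.

Thus $|o_\sigma(\xi)|\ge\alpha^2$ for all $\sigma$, except with probability at most $N\alpha$. The values $v_\sigma\in[-\alpha^{-1},\alpha^{-1}]$ that violate (R2) form a set of length at most $8\alpha^2$. Over all $\sigma$, they contribute probability at most $4N\alpha$.

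Outside these events, obtain $\sigma'$ from $\sigma$ by changing the signs at all $l\in T$ with $\xi_l\neq0$. This is an involution without fixed points. By assertion 1 of Lemma 3.2, it gives $h_{\sigma'}=h_\sigma$ and $o_{\sigma'}(\xi)=-o_\sigma(\xi)$. Hence

$$|v_{\sigma'}/v_\sigma+1|\le\frac{2\alpha^9}{\alpha^2-\alpha^9}\le4\alpha^7,$$

which is (R3). The total failure probability is at most $N^{-3}+10N\alpha\le N^{-2}$.

*Step 3: a net.* For each pair in $\mathcal P$, take $\alpha^{20}$-nets of the two unit spheres and an $\alpha^6$-net of the interval $0\le u\le13\ln(1/\alpha)$. This gives at most $\alpha^{-51r}$ triples in all. Put $t=\lceil52r\ln(1/\alpha)/\ln N\rceil\ge r$. A given triple has $t$ or more irregular blocks with probability at most

$$\big(en/(tN^2)\big)^t\le N^{-t}\le\alpha^{52r}.$$

We can therefore fix $B$ satisfying the norm bound and having fewer than $t$ irregular blocks at every triple.

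*Step 4: arbitrary vectors.* Given $A',\xi,\zeta$, approximate $(\xi/\|\xi\|,\zeta,\min\{\ln\|\xi\|,13\ln(1/\alpha)\})$ by a triple $(\xi^0,\zeta^0,u)$ of the net. The vectors $A'\xi/\|\xi\|-B\xi^0$ and $A'\zeta-B\zeta^0$ have $\ell_1$-norm at most $2\alpha^{20}rN^2$. So at most $r$ indices carry an error greater than $\alpha^{18}$.

Discard the blocks containing these indices, the irregular blocks, and the leftover rows. This removes at most $2^L(r+t+1)\le\beta$ indices. On the remaining blocks, (R1) bounds the relative errors by $\alpha^7$. Hence (R3) gives the ratio condition with $\kappa=\alpha^6$. The separation condition follows from (R2) if $\|\xi\|\le\alpha^{-13}$, and from (R1) otherwise. $\square$

## 4 Bounds on the Equivalence Exponent

**Theorem 4.1.** *For $n/2\le s<n$ and $0\le d<r$,*

$$P(m,n,s)\ge\frac{d+1}{r\ln(n/r)}\,e^{-C\min\{r,\sqrt{\ln(n/r)}\}} .$$

**Proof.** We choose the parameters in two cases. Let $N_0\ge20$ be a sufficiently large absolute constant.

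*Case (i): $N>N_0$.* Put $L_0=\lceil\sqrt{3\log_2N}\rceil$. If $7r\le L_0$, take $K=L=7r$, so that $\binom{6r}L=0$. Otherwise take $L=L_0$ and $K=6r2^L$, so that $\binom{6r}L/\binom KL\le2^{-L^2}\le N^{-3}$. In both situations $2^LK\le7r4^{L_0}\le n$, and (3.3) holds.

Take $\mathcal P,\alpha,B,\beta$ from Lemma 3.4, and put $\delta=\alpha^{20}$ and $\tau=\alpha^{21}$. Since $\ln(1/\alpha)\le C2^L\ln N$,

$$\beta\ln(1/\tau)\le C8^Lr\ln N,\qquad L=\min\{7r,L_0\}.\tag{4.1}$$

*Case (ii): $N\le N_0$.* Take $\mathcal P$ from Remark 3.1, and put $B=0$, $\delta=1$, $\tau=e^{-N_0}$ and $\beta=n$. No indices will be matched, and $\beta\ln(1/\tau)\le Cr$.

In both cases $\beta\ge r$, $\tau\le\min\{\delta/N,N^{-3}\}$ and $|\mathcal P|\tau^r\le1/20$. By Proposition 2.1 and Lemma 3.1, we can fix an invertible matrix $A=B+\delta G$ with $\|G\|_{2\to1}\le rN$ that satisfies (a) and (b) for all pairs in $\mathcal P$. Choose a neighbourhood $\mathcal U$ of $A$ on which Corollary 3.1 applies, on which $\|A'\|_{2\to1}\le2rN^2$, and, in Case (i), on which Lemma 3.4 applies.

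Let $A'\in\mathcal U$ and $(V,H)\in\mathcal P$. Let $v=A'\xi$ and $h=A'\zeta$ with nonzero $\xi\in V$ and $\zeta\in H$. Suppose that $x=v-h$ has at least $r$ zeros, and put $y=v+h$. After exchanging $v$ and $h$ if necessary and rescaling, we have $\|\xi\|\ge\|\zeta\|=1$.

Assume that $p\ln(1/\tau)\le1$, which implies $p\le1/2$. We use the identity

$$\|y\|_p^p-\|x\|_p^p=\sum_j\Delta_j+\sum_j(\tau^p-|x_j|^p)_+-\sum_j(\tau^p-|y_j|^p)_+ .\tag{4.2}$$

The second sum is at least $r\tau^p$. For the third, note that

$$(\tau^p-|t|^p)_+\le\min\{\tau^p,\ p\ln_+(\tau/|t|)\}.$$

The $D-1$ smallest entries of $(x,y)$ may be chosen to include $r$ zeros of $x$. They then include at most $r-d-1$ entries of $y$. By Corollary 3.1, the third sum is at most $(r-d-1)\tau^p+p(E+1)$.

It remains to bound the first sum. By Lemma 3.3, the matched indices contribute at most $Cp\alpha^{3/4}(n+2rN^2)\le Cpr$ in modulus. Each of the other indices, of which there are at most $\beta$, satisfies $|\Delta_j|\le(\tau+2|h_j|)^p-\tau^p$. By concavity and $\|h\|_1\le2rN^2$, their total is at most

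$$\beta\big((5N^2)^p-\tau^p\big)\le\beta(\tau^{-p}-\tau^p)\le3p\beta\ln(1/\tau).$$

Since $\tau^p\ge1/e$, (4.2) gives

$$\|y\|_p^p-\|x\|_p^p\ge\frac{d+1}{e}-Cp\beta\ln(1/\tau).$$

This is positive for all $0<p\le p_0:=c(d+1)/(\beta\ln(1/\tau))$. The assumption $p\ln(1/\tau)\le1$ holds in this range because $d+1\le\beta$.

Finally, choose $\Psi$ whose kernel pairs are sufficiently close to $\mathcal P$. Let $\Phi$ be a matrix in general position sufficiently close to $\Psi A^{-1}$. Since $V\cap H=0$ for $(V,H)\in\mathcal P$, each kernel pair of $\Phi$ has the form $(A'V,A'H)$ with $A'\in\mathcal U$. By Lemma 2.1, $\Phi$ is exact at every $p\le p_0$. The theorem follows from (4.1) and the corresponding bound in Case (ii). $\square$

We now turn to the obstruction.

**Theorem 4.2.** *Let $n>4r$. If $\Phi$ is in general position and is exact at some $p\in(0,1)$, then*

$$m\ge n+s-3-r\Big(\frac{2r}{n-2r}\Big)^p .$$

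**Proof.** Put $t=n+s-3-m=r-d-3$. We may assume that $t\ge1$. Choose a set $S$ of $m+2-n=s-t-1$ rows. Then $H=\ker\Phi_{S^c}$ is a plane, and each of its nonzero vectors has at most one zero entry. We first prove that

$$\|h_T\|_p^p\le\|h_Z\|_p^p\quad\text{for all }h\in H\text{ and all disjoint }T,Z\text{ with }|T|=t,\ |Z|=r.\tag{4.3}$$

The complement $Q$ of $T\cup Z$ has $|S|+1$ elements. By general position, $\ker\Phi_S$ contains a vector $w$ with support exactly $Q$. It also contains a vector $v^0$ equal to $h$ on $Z$ and to $-h$ on $T$.

Put $v=v^0+\lambda w$. Then $v-h$ vanishes on $Z$, and $v+h$ vanishes on $T$. Since $p<1$, the contribution of $Q$ to $\|v+h\|_p^p-\|v-h\|_p^p$ tends to zero as $\lambda\to\infty$. So this difference tends to $2^p(\|h_Z\|_p^p-\|h_T\|_p^p)$, and Lemma 2.1 gives (4.3).

Let $\mu(h)$ be the $t$-th largest modulus of an entry of $h$. This function is continuous, homogeneous and positive on $H\setminus\{0\}$. Choose $g,g'\in H$ with $\mu(g)=\mu(g')=1$ spanning a parallelogram of maximal area. Maximality gives

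$$\mu(ag+a'g')\ge\max(|a|,|a'|).$$

There are $n'\ge n-2r$ indices $j$ with $|g_j|,|g'_j|\le1$. Identify opposite points on the boundary of the square $\max(|a|,|a'|)=1$, obtaining a circle of length $4$. For each of these $n'$ indices, $|ag_j+a'g'_j|$ is $1$-Lipschitz on the circle and has a zero there.

Some $r$ consecutive zeros lie in an arc of length at most $4r/n'$. At its midpoint, $h=ag+a'g'$ has $r$ entries of modulus at most $2r/(n-2r)<1$. It also has $t$ entries of modulus at least $1$. Now (4.3) gives $t\le r(2r/(n-2r))^p$. $\square$

For fixed $p$ and small $r$, the next result shows that this bound is nearly attained.

**Theorem 4.3.** *For $n/2\le s<n$, we have $P(n+s-1,n,s)=1$.*

**Proof.** Choose a flag such that no nonzero vector of $F_r$ has $r$ zeros. Take all $m=n+s-1$ rows from Lemma 2.2, perturbed slightly into general position. Since $D=r+1$, both spaces of each kernel pair tend to subspaces of $F_r$ as $\eta\to0$.

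Let $x=v-h$ and $y=v+h$ be as in Lemma 2.1, normalized by $\|x\|+\|y\|=1$. Both are within $o(1)$ of $F_r$, uniformly. Since $x$ has $r$ zeros, $\|x\|=o(1)$. Thus $\|y\|=1-o(1)$, and $|y|_{(r)}$ is bounded away from zero. For small $\eta$, the vector $y$ therefore has $s+1$ entries of modulus greater than $\|x\|_\infty$. Hence $\|y\|_p^p>\|x\|_p^p$ for every $p>0$. $\square$

We can now state the main result.

**Theorem 4.4.** *Let $n/2\le s<n$, $r=n-s$ and $m=2s+d$. If $0\le d\le(r-4)/2$, then (1.1) holds with an absolute constant $C$. Moreover, for fixed $r\ge4$ and $0\le d\le r-4$,*

$$P(m,n,s)=\Theta(1/\ln n)\qquad(n\to\infty),$$

*with constants depending only on $r$.*

**Proof.** The quantities $\ln\binom ns$ and $r\ln(n/r)$ agree up to absolute factors. So both lower bounds follow from Theorem 4.1.

If $n\ge6r$ and $d\le r-4$, Theorem 4.2 gives

$$P(m,n,s)\le\frac{\ln\big(r/(r-d-3)\big)}{\ln\big((n-2r)/(2r)\big)}\le\frac{3(d+3)}{(r-d-3)\ln(n/r)} .$$

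This proves the last assertion. It also proves (1.1) for $n\ge6r$, because $r-d-3\ge r/4$ when $0\le d\le(r-4)/2$.

If $n<6r$, put $r'=\lfloor s/5\rfloor$. Deleting columns preserves exactness and general position. When $d\le(r'-4)/2$, keep $s+r'$ columns and apply the bound just proved. This gives $P(m,n,s)\le C(d+1)/r$. Otherwise $d+1\ge cr$, and $P(m,n,s)\le1$ suffices. $\square$

**Remark 4.1.** Fix $p\in(0,1)$. By Theorems 4.2 and 4.3, the least number of rows of a general-position matrix exact at $p$ is $n+s-o(r)-O(1)$ when $r=o(n)$. If $r=o(n^{p/(1+p)})$, it lies between $n+s-3$ and $n+s-1$ for large $n$. In comparison, $(P_0)$ needs only $2s=n+s-r$ rows.

## 5 Examples

The first example shows that Gaussian matrices cannot be relied on to reach the rate $1/\ln n$.

**Example 5.1.** *Let $\Phi$ be a standard Gaussian $2s\times n$ matrix with $n>s$. If $p\in(0,1)$ and $p\sqrt s\to\infty$, then $\Phi$ fails to be exact at $p$ with probability at least $1/2-o(1)$.*

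Keep the first $s+1$ columns and split the rows into two halves. The two kernels are distributed as the lines spanned by $v=g/g_{s+1}$ and $h=g'/g'_{s+1}$, where $g,g'$ are independent standard Gaussian vectors. The vector $v-h$ is $s$-sparse, and

$$\|v+h\|_p^p-\|v-h\|_p^p=2^p+\sum_{j\le s}X_j,\qquad X_j=|v_j+h_j|^p-|v_j-h_j|^p .$$

Given $g_{s+1}$ and $g'_{s+1}$, the $X_j$ are independent and symmetric. When $v_j\in[2,3]$ and $h_j\in[1,2]$, we have $X_j\ge3^p-2^p\ge p/3$. This event has a conditional probability $\theta>0$ that does not depend on $p$ or $s$.

The Kolmogorov–Rogozin inequality [8] bounds the conditional probability of $|\sum X_j|\le2$ by $C/(p\sqrt{\theta s})$. By dominated convergence and symmetry, $\sum X_j<-2$ with probability $1/2-o(1)$.

The second example concerns the underdetermined setting of [13]. The final theorem of [13, Section 4] asserts that every solution of $(P_p)$ solves $(P_0)$ when

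$$p<p^*=\min\Big\{1,\ \frac{\ln(s+1)-\ln s}{\ln r_0-\ln r_m}\Big\}.\tag{5.1}$$

Here $s$ is the optimal value of $(P_0)$, and $r_0=\max(c_0,c_1)$. With $b_\epsilon$ running over the sign changes of $b$, the other constants are defined as follows.

- $c_0$ is the largest $\ell_\infty$-norm of a least-squares solution of $\Phi z=b_\epsilon$ on $s$ independent columns.
- $c_1$ is $n$ times the largest $\ell_\infty$-norm of a minimum-norm solution of $\Phi z=b_\epsilon$.
- $r_m$ is the least nonzero $w_j$ at a vertex of one of the polytopes $\{(z,w):\Phi z=b_\epsilon,\ |z|\le w\le r_0\mathbf 1\}$.

**Example 5.2.** *For every $p\in(0,1/20]$, there is an instance with a $4\times5$ matrix of full row rank for which (5.1) gives $p^*>1/6$, but no solution of $(P_p)$ solves $(P_0)$.*

Put $\varepsilon=5^{-1/p}$ and

$$x=(0,0,1,1,1)^\top,\qquad y=(100,100,\varepsilon,-\varepsilon,0)^\top,\qquad b=(1,0,0,0)^\top .$$

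Let the first row of $\Phi$ be $(1/100,0,0,0,1)$. Let the other three rows be $\lambda$ times a basis of $\{x,y\}^\perp$, where $\lambda$ is large.

First, the feasible points are $\pm z(t)$, where

$$z(t)=x+t(y-x)=\big(100t,\ 100t,\ 1-t(1-\varepsilon),\ 1-t(1+\varepsilon),\ 1-t\big)^\top .$$

For $t\ne0$, at least four entries are nonzero. So $s=3$, and the solutions of $(P_0)$ are $\pm x$.

Second, we evaluate (5.1). On any three columns other than $\{3,4,5\}$, the last three rows form an invertible matrix, because no nonzero vector in the span of $x,y$ is supported there. The corresponding least-squares solutions tend to zero as $\lambda\to\infty$. Hence $c_0=1$ for large $\lambda$.

The minimum-norm solution has $t=3/(20003+2\varepsilon^2)$, so $4<r_0=c_1<5$. The polytopes correspond to $|t|\le r_0/100$, where the last three entries of $z(t)$ lie in $[0.9,1.1]$. Their vertices have $t\in\{0,\pm r_0/100\}$ and $w_j\in\{|z_j(t)|,r_0\}$. Thus $0.9\le r_m\le1$, and

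$$p^*\ge\frac{\ln(4/3)}{\ln(5/0.9)}>\frac16 .$$

Third,

$$\|y\|_p^p=2\cdot100^p+\tfrac25<3=\|x\|_p^p .$$

So $\pm x$ do not solve $(P_p)$.

**Remark 5.1.** The step that fails is the claim in [13, Subsection 3.2], quoted there from [7], that every $\ell_p$-minimizer lies in the box of radius $c_1$. The existence of some positive threshold for each instance is unaffected, because all minimizers are among the finitely many basic solutions.

## 6 Conclusions

For real matrices in general position with $s\ge n/2$ and $0\le m-2s\le(n-s-4)/2$, we have bounded the best uniform exponent above by a constant multiple of $(m-2s+1)/\ln\binom ns$. The bound has the right order when $r$ or $n/r$ is bounded. Between these ranges, a factor $\exp(C\sqrt{\ln(n/r)})$ remains undetermined.

The upper bound also applies to every matrix whose exactness survives all sufficiently small perturbations. We have not proved it for other degenerate matrices, nor for $r=2,3$. The construction is probabilistic and gives no control of conditioning, so it makes no claim about noisy data or efficient algorithms.
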